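# How many solutions, and at what cost? Two-stage stochastic standard quadratic optimization with convex recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard quadratic optimization problem of order $n$ has fewer than $2^n$ strict local solutions and is solved by inspecting $2^n$ supports. We ask what replaces $2^n$ in the two-stage model of Bomze, Gabl, Maggioni and Pflug, with $n_1$ first-stage variables, $n_2=n-n_1$ second-stage variables and $S$ scenarios. Suppose that the second-stage problems are convex. For $n_2\ge4$ and $S\ge2n_1$, the largest number of strict local solutions is then $(\Theta(S2^{n_2}/n_1))^{n_1}$, with absolute constants, and isolated global solutions already attain this order. In particular, $n$ scenarios raise the worst case to $2^{n^2/4\pm O(n)}$. We compute the optimal value exactly in time $2^{n_1n_2}L^{O(n_1)}$ for input length $L$, and show that the exponent $n_1n_2$ is optimal under the Strong Exponential Time Hypothesis. For non-convex second stages, our upper and lower bounds differ by a factor of two in the leading term of the exponent. The constructions use pairs of mutually dual scenarios, which enforce complementarity between variables that never interact.

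*Keywords:* Stochastic optimization; Standard quadratic problem; Local solutions; Fine-grained complexity

## 1. Background and motivating example

The deterministic standard quadratic optimization problem (StQP) minimizes a quadratic form over the standard simplex in $\mathbb R^n$. Bomze, Gabl, Maggioni & Pflug (2022) introduced a version in which $n_1$ coordinates are fixed before the remaining data are observed. With $S$ scenarios of probabilities $p_s>0$, it reads

$$z^*:=\min_{x\in T}F(x),\qquad F(x):=x^\top Ax+\sum_{s=1}^Sp_sh_s(x),\tag{1}$$

where $T:=\{x\in\mathbb R^{n_1}_+:e^\top x\le1\}$ and

$$h_s(x):=\min\{2x^\top B_s^\top y+y^\top C_sy:\ y\in\mathbb R_+^{n_2},\ e^\top y=1-e^\top x\}.\tag{2}$$

They bound $z^*$ from above by a multistarted local method. Their lower bounds use completely positive blocks of order $n+1$, or small groups of scenarios. Two questions decide how far this approach can be taken. How many local solutions may the multistart have to face? And can an exact method get by with subproblems about as large as a single scenario?

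### Notation

We write $e$ and $E$ for the all-ones vector and matrix, $[1:S]:=\{1,\dots,S\}$ and $t_+:=\max\{t,0\}$. Throughout, $k:=n_1\ge1$, $n_2\ge2$ and $n:=n_1+n_2$. In statements on running time the data are rational and $L$ is the input length. *Solutions* are minimizers of $F$ on $T$.

An instance has *convex recourse* if $d^\top C_sd\ge0$ for all $s$ and all $d$ with $e^\top d=0$. It is *definite* if $p_s=1/S$ and $A,C_1,\dots,C_S$ are positive definite. In a definite instance, only the bilinear terms are non-convex.

**Example 1.** Let $t$ be the first-stage variable, and let $u\ge0$ and $w\ge0$ be the recourse variables of two scenarios with costs

$$u^2+2u(1-2t)+(2t-2u-\tfrac12)^2\qquad\text{and}\qquad(w-1+2t)^2 .$$

Both recourse problems are strictly convex, and no term contains both $u$ and $w$. Nevertheless, the sum of the costs equals

$$(w-u-1+2t)^2+2uw+(2t-2u-\tfrac12)^2 .$$

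Hence every minimizer satisfies $uw=0$, and there are exactly two optimal decisions, $t=\frac14$ and $t=\frac34$. Lemma 2 below puts such problems into the form (1).

We show that each further second-stage variable can double the number of optimal values of *every* first-stage variable. The results are as follows.

- For $n_2\ge4$ and $S\ge2n_1$, the largest number $\mathcal N$ of strict local solutions under convex recourse satisfies (Theorems 2 and 4)
$$\Big(\frac{S\,2^{n_2}}{32\,n_1}\Big)^{n_1}\le\ \mathcal N\ \le\Big(\frac{5\,S\,2^{n_2}}{n_1}\Big)^{n_1}.\tag{3}$$
- Under convex recourse, $z^*$ can be computed in time $2^{n_1n_2}L^{O(n_1)}$ (Theorem 3). Under the Strong Exponential Time Hypothesis, $n_1n_2$ cannot be replaced by $(1-\varepsilon)n_1n_2$ for any fixed $n_1$ (Theorem 5).
- Both lower bounds hold for definite instances. For arbitrary recourse, we have upper bounds with $4^{n_2}$ in place of $2^{n_2}$, and one more factor $4^{n_2}$ in the running time (Theorem 1).

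Section 2 reviews earlier work and the tools we need. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 returns to the scalable bounds, and Section 6 concludes.

## 2. Solution counts and complexity: basic facts

An StQP has at most one strict local solution in the relative interior of each face. Bomze, Schachinger & Ullrich (2018) construct instances with about $1.4933^n$ of them. For the two-stage model, Gabl (2023) studies the sparse conic relaxation. Del Pia (2026) gives a polynomial algorithm for two-stage mixed-integer quadratic programs with a small first stage, small recourse problems and arbitrarily many scenarios.

On the negative side, the StQP is NP-hard with a single negative direction (arXiv:2612.16731). Maximizing a two-layer ReLU network is W[1]-hard in the input dimension (Froese, Grillo, Hertrich & Stargalla, 2025). We know of no earlier bounds that determine the solution count of (1), or the joint dependence of its running time on $n_1$ and $n_2$.

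Several ingredients of our constructions are known.

- Solution paths of convex quadratic programs can be exponentially long (Gärtner, Jaggi & Maria, 2012; Mairal & Yu, 2012).
- Iterated tent maps are a standard source of oscillation in ReLU networks (Telgarsky, 2016).
- Geometrically decreasing weights let a symmetric energy imitate a feed-forward computation (Xie & Seung, 2003; Fearnley, Goldberg, Hollender & Savani, 2024).
- Scellier & Bengio (2017) read off an output from the difference of a perturbed and an unperturbed energy.

Problem (1) cannot subtract an optimal value, since probabilities are positive. We obtain the subtraction from quadratic programming duality (Dorn, 1960), by making the dual problem a scenario of its own.

We use the following facts.

**(F1)** If finitely many compact convex sets in $\mathbb R^j$, $j\ge1$, have a common point, then the lexicographic minimum of their intersection is that of the intersection of at most $j$ of them. To see this, apply Helly's theorem after adding the convex set of lexicographically smaller points. Our use of this fact follows the proof of the fractional Helly theorem (Matoušek, 2002, Section 8.1).

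**(F2)** Any $N\ge k$ polynomials of degree at most two on $\mathbb R^k$ realize at most $(44N/k)^k$ sign vectors in $\{-,0,+\}^N$ (Warren, 1968, in the form of Goldberg & Jerrum, 1995). These can be listed in time $N^{k+1}2^{O(k)}$ times a polynomial in the bit size of the coefficients (Basu, Pollack & Roy, 2006, Chapter 13).

**(F3)** Linear and convex quadratic programs can be solved exactly in polynomial time (Kozlov, Tarasov & Khachiyan, 1979). The minimum of any rational quadratic over a rational polytope is rational, of polynomial encoding length (Vavasis, 1990). For a polytope in $\mathbb R^k$ it can be found in time $L^{O(k)}$. Indeed, a minimizer on a face of least dimension is the unique stationary point on the affine hull of that face, so it suffices to try all sets of at most $k$ active constraints.

The *Exponential Time Hypothesis* (ETH) says that 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$ for some $\delta>0$. The *Strong* ETH (SETH) says that for every $\varepsilon>0$ there is a $\kappa$ such that $\kappa$-SAT cannot be solved in time $O(2^{(1-\varepsilon)\nu})$ (Impagliazzo & Paturi, 2001). Only Theorem 5 and Corollary 2 depend on these hypotheses.

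## 3. Upper bounds via the recourse function

### 3.1. Pieces of the recourse function

Substituting $y=(1-e^\top x)\bar y$, with $\bar y$ in the standard simplex, shows that $F$ is continuous. Freezing optimal vectors $\bar y$ shows that, for each $x\in T$, some polynomial majorizes $F$ on $T$ and equals $F$ at $x$.

Call a nonempty set $I\subseteq[1:n_2]$ *regular* for scenario $s$ if the linear system

$$(B_sx+C_sy)_j=\lambda\ \ (j\in I),\qquad y_j=0\ \ (j\notin I),\qquad e^\top y=1-e^\top x\tag{4}$$

in $(y,\lambda)$ is nonsingular. Its solution $y_{s,I}(x)$ is affine in $x$. Let $q_{s,I}(x)$ be the objective of (2) at $y_{s,I}(x)$, a polynomial of degree at most two.

**Lemma 1.** *If $x\in T$ and $e^\top x<1$, then (2) has a minimizer whose support $I$ is regular. This minimizer is $y_{s,I}(x)$.*

**Proof.** Take a minimizer with minimal support $I$. It satisfies (4). If $I$ is not regular, there is $d\ne0$ supported in $I$ with $e^\top d=0$ and $C_sd$ constant on $I$. The objective is then constant along $d$, and moving along $d$ reduces the support, a contradiction. ∎

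For a tuple $\mathbf I=(I_1,\dots,I_S)$ of regular sets, put $F_{\mathbf I}(x):=x^\top Ax+\sum_sp_sq_{s,I_s}(x)$ and

$$z_{\mathbf I}:=\min\{F_{\mathbf I}(x):x\in T,\ y_{s,I_s}(x)\ge0\text{ for all }s\}.$$

Then $z_{\mathbf I}\ge z^*$, and (F3) yields $z_{\mathbf I}$ in time $L^{O(k)}$. Say that $\mathbf I$ *fits* $x$ if each $y_{s,I_s}(x)$ solves (2) and has support $I_s$. By continuity of $F$,

$$z^*=\min_{\mathbf I\in\mathcal L}z_{\mathbf I}\tag{5}$$

for every list $\mathcal L$ of tuples that contains a fitting tuple for each $x\in T$ with $e^\top x<1$.

The following bounds come from a standard arrangement argument. We include them for comparison.

**Theorem 1.** *For arbitrary recourse, $z^*$ can be computed in time $4^{(k+1)n_2}L^{O(k)}$. If $S\ge k$, there are at most $(44\,S\,4^{n_2}/k)^k$ strict local solutions.*

**Proof.** Consider the $k+1$ affine functions defining $T$, the coordinates in $I$ of all $y_{s,I}$, and one difference $q_{s,I}-q_{s,J}$ for each $s$ and each pair of regular sets. These are at most $k+1+\frac34S4^{n_2}$ polynomials, hence at most $S4^{n_2}$ if $S\ge k$. Their signs at $x$ determine the face of $T$ containing $x$ in its relative interior. If $e^\top x<1$, they also determine a fitting tuple $\mathbf I$, by Lemma 1. The time bound follows from (F2) and (5).

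Let $x$ be a strict local solution with $e^\top x<1$. Near $x$ we have $F\le F_{\mathbf I}$, with equality at $x$. So $x$ is a strict local minimizer of the quadratic $F_{\mathbf I}$ on the affine hull of its face, and there is at most one such point. If $e^\top x=1$, the same holds with $x^\top Ax$ in place of $F_{\mathbf I}$. Each sign vector therefore accounts for at most one strict local solution, and (F2) applies. ∎

### 3.2. Convex recourse

Under convex recourse, $k$ well-chosen scenarios determine what happens in all the others.

**Theorem 2.** *An instance with convex recourse and $S\ge k$ has at most $\binom{S+k}{k}2^{kn_2}$ strict local solutions.*

**Proof.** We first attach labels to first-stage decisions, then show that the labels separate the solutions within each face, and finally count the labels.

Let $x\in T$ with $e^\top x<1$. A feasible $y$ solves (2) if and only if its support lies in

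$$J_s(x):=\operatorname{argmin}_j\,(B_sx+C_sy)_j .$$

This set is the same for all minimizers $y$. Indeed, the difference $d$ of two minimizers has $e^\top d=0$ and $d^\top C_sd=0$. As $C_s$ is positive semidefinite on $e^\perp$, the vector $C_sd$ is a multiple of $e$.

Suppose $J_s(x)=J_s(x')=J$, with minimizers $y$ and $y'$. For $\tau\in[0,1]$, the vector $(1-\tau)y+\tau y'$ satisfies the optimality condition at $x_\tau:=(1-\tau)x+\tau x'$, with the same set $J$. So the sets $\{x:J_s(x)=J\}$ are convex.

Now let $Z$ be the set of strict local solutions with $e^\top x<1$ and a given support of size $j\ge1$. It is finite by Theorem 1. Suppose that distinct $x,x'\in Z$ have $J_s(x)=J_s(x')$ for all $s$. By the previous paragraph, $g(\tau):=F(x_\tau)$ is a polynomial of degree at most two on $[0,1]$. Let $\hat F$ be a polynomial majorant of $F$ touching it at $x$. For small $\tau$ of either sign we have $x_\tau\in T$ and

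$$\hat F(x)=F(x)\le F(x_\tau)\le\hat F(x_\tau).$$

This forces $g'(0)=0$. Likewise $g'(1)=0$. So $g$ is constant, contradicting strictness. Thus the tuple $(J_s(x))_s$ determines $x\in Z$.

Put $K_{s,J}:=\operatorname{conv}\{x\in Z:J_s(x)=J\}$. These are compact convex subsets of a $j$-dimensional space, and they are pairwise disjoint for fixed $s$. For $x\in Z$, let $\pi(x)$ be the lexicographic minimum of $\bigcap_sK_{s,J_s(x)}$. By disjointness, $\pi(x)$ determines the tuple, hence $x$. By (F1), $\pi(x)$ is determined by $j$ of the pairs $(s,J_s(x))$. Therefore

$$|Z|\le\binom Sj(2^{n_2}-1)^j .$$

At most one further strict local solution has the same support and $e^\top x=1$. Allowing also for $x=0$, the total is at most

$$\sum_{j=0}^k\binom kj\binom Sj2^{jn_2}\le\binom{S+k}{k}2^{kn_2}.\qquad∎$$

The same idea gives an algorithm. Assume first that every $C_s$ is positive definite on $e^\perp$, so that (2) has a unique minimizer and every nonempty $I$ is regular. For $\delta>0$, let $K^\delta_{s,I}$ be the polytope of all $x\in T$ for which $y=y_{s,I}(x)$ satisfies

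$$y_i\ge\delta\quad\text{and}\quad(B_sx+C_sy)_i\le(B_sx+C_sy)_j\qquad(i\in I,\ j\in[1:n_2]).$$

At every point of $K^\delta_{s,I}$, the minimizer of (2) has support $I$.

If $\mathbf I$ fits some point, the largest $\delta$ with $\bigcap_sK^\delta_{s,I_s}\ne\emptyset$ is the positive value of a linear program of polynomial size. So one number $\delta=2^{-\mathrm{poly}(L)}$ makes all these intersections nonempty. We fix this $\delta$.

> **Algorithm 1.** Exact method for strictly convex recourse.
>
> **For** each set $\Sigma$ of $\min\{k,S\}$ scenarios and each choice of supports $(I_s)_{s\in\Sigma}$ with $\bigcap_{s\in\Sigma}K^\delta_{s,I_s}\neq\emptyset$:
>
> 1. compute the lexicographic minimum $x$ of this intersection;
> 2. solve all $S$ problems (2) at $x$, and let $\mathbf I$ be the tuple of their supports;
> 3. compute $z_{\mathbf I}$.
>
> **Output** the least value found.

**Theorem 3.** *Under convex recourse, $z^*$ can be computed exactly in time $2^{kn_2}L^{O(k)}$.*

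**Proof.** In the strictly convex case, let $\mathbf I$ fit some point. By (F1), the lexicographic minimum of $\bigcap_{s=1}^SK^\delta_{s,I_s}$ arises in step 1 of some pass, and step 2 then returns $\mathbf I$. By (5), the output is $z^*$. There are at most $S^k2^{kn_2}$ passes, each taking time $L^{O(k)}$ by (F3).

In general, add $\eta>0$ to the diagonal of each $C_s$. This changes $z^*$ by at most $\eta$. Since $z^*$ has polynomial encoding length, continued-fraction rounding recovers it for a suitable $\eta=2^{-\mathrm{poly}(L)}$. ∎

## 4. Lower bounds via dual pairs of scenarios

### 4.1. From the orthant to the simplex

It is easier to design scenarios over the orthant. One slack variable transfers them to (1).

**Lemma 2.** *Let $g_1,\dots,g_S$ be quadratic polynomials in $(\xi,u)\in\mathbb R^k\times\mathbb R^m$, each strictly convex in $u$, such that $\sum_sg_s(\xi,0)$ is strictly convex. Put*

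$$\Phi(\xi):=\sum_s\min_{u\ge0}g_s(\xi,u),$$

*and let $\rho\ge1$. There are numbers $R>0$ and $\gamma$, and a definite instance with $n_1=k$, $n_2=m+1$ and $S$ scenarios, such that $[0,\rho]^k\subseteq RT$ and*

$$F(x)-\gamma\ge\Phi(Rx)\ \text{ on }T,\qquad\text{with equality if }Rx\in[0,\rho]^k.$$

*For rational data, the construction takes polynomial time.*

**Proof.** Write $g_s=u^\top H_su+2u^\top b_s(\xi)+g_s(\xi,0)$. Comparison with $u=0$ shows that the minimizer satisfies $\|u\|_2\le2\operatorname{trace}(H_s^{-1})\|b_s(\xi)\|_2$. So we can compute $R$ with $e^\top\xi+e^\top u\le R$ for all $\xi\in[0,\rho]^k$ and all corresponding minimizers.

Let $y=(y',y_{m+1})$. Homogenize $g_s(Rx,Ry')$ with the factor $e^\top x+e^\top y$, obtaining a quadratic form with blocks $A'_s,B'_s,C'_s$. Set

$$A:=\sum_sA_s'+\gamma E,\qquad B_s:=SB_s'+\gamma E,\qquad C_s:=SC_s'+\gamma E,\qquad p_s:=1/S.$$

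On feasible points, the total cost is $\gamma+\sum_sg_s(Rx,Ry_s')$. The only new restriction on $u=Ry'_s$ is $e^\top\xi+e^\top u\le R$. This gives the inequality and the equality.

Homogenization does not change the quadratic part along directions with coordinate sum zero. Hence $\sum_sA'_s$ and all $C'_s$ are positive definite on $e^\perp$. One Schur complement for each of these matrices yields a $\gamma$ that makes $A$ and all $C_s$ positive definite. ∎

### 4.2. Dual pairs

For a symmetric positive definite $m\times m$ matrix $M$ and $q\in\mathbb R^m$, define

$$\psi(u):=u^\top Mu+2q^\top u,\qquad\chi(w):=(w-q)^\top M^{-1}(w-q).$$

Let $\bar u$ be the minimizer of $\psi$ on $\mathbb R^m_+$. It is a continuous, piecewise affine function of $q$, with finitely many pieces. All minima in the next lemma are over $\mathbb R_+^m$.

**Lemma 3.** *Let $c\in\mathbb R^m$ and $\Gamma>0$. Then*

*(i) $\min_u[\psi(u)+(c^\top u)^2]+\min_w\chi(w)\ge0$, with equality if and only if $c^\top\bar u=0$;*

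*(ii) $c^\top\bar u-\dfrac{c^\top M^{-1}c}{4\Gamma}\le\min_u[\Gamma\psi(u)+c^\top u]+\min_w\Gamma\chi(w)\le c^\top\bar u$.*

**Proof.** Expanding gives the identity behind Example 1:

$$\psi(u)+\chi(w)=(w-Mu-q)^\top M^{-1}(w-Mu-q)+2u^\top w .$$

The right side is nonnegative for $u,w\ge0$. The optimality conditions for $\bar u$ say that $\bar w:=M\bar u+q\ge0$ and $\bar u^\top\bar w=0$, so it vanishes at $(\bar u,\bar w)$. Hence $\min\chi=-\psi(\bar u)$. For $u\ge0$ it follows that

$$\psi(u)+\min\chi=(u-\bar u)^\top M(u-\bar u)+2\bar w^\top u\ \ge\ (u-\bar u)^\top M(u-\bar u),$$

and the left side is zero at $u=\bar u$. This proves (i) and the upper bound in (ii). For the lower bound, minimize $\Gamma d^\top Md+c^\top d$ over $d\in\mathbb R^m$. ∎

Next we prescribe $\bar u$. A *ReLU program with $m$ units* computes from $\xi\in\mathbb R^k$ the values

$$\tau_j^0:=a_j(\xi)+\sum_{i<j}W_{ji}u_i^0,\qquad u_j^0:=(\tau_j^0)_+\qquad(j\in[1:m]),$$

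where the $a_j$ are affine and $W$ is strictly lower triangular. Let $\omega\ge1$ be an integer that bounds all $|W_{ji}|$ and the sum of the absolute coefficients of each $a_j$. Put $K:=(1+\omega)^m$. By induction,

$$0\le\delta_j\le\delta_0+\omega\sum_{1\le i<j}\delta_i\ \text{ for all }j\in[1:m]\quad\Longrightarrow\quad\delta_j\le(1+\omega)^{j-1}\delta_0.\tag{6}$$

In particular, $\|u^0\|_\infty\le K(1+\|\xi\|_\infty)$, and each unit is $K$-Lipschitz in the maximum norm.

**Lemma 4.** *Given a rational ReLU program with $m$ units and a rational $\delta\in(0,1]$, one can compute in polynomial time a positive definite $M$ of order $m$ and an affine map $q(\xi)$ with the following property. For each $\xi\in\mathbb R^k$ there is $\tau\in\mathbb R^m$ with $\bar u_j=(\tau_j)_+$ for all $j$ and*

$$\|\tau-\tau^0\|_\infty\le\delta(1+\|\xi\|_\infty).$$

**Proof.** Put $\eta:=\delta/(2mK)^2$, $D:=\operatorname{Diag}(\eta,\eta^2,\dots,\eta^m)$, and

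$$M:=D-DW-W^\top D,\qquad q(\xi):=-Da(\xi).$$

The matrix $D^{-1/2}MD^{-1/2}$ has unit diagonal, and its other entries have modulus at most $\omega\sqrt\eta\le1/(2m)$. So $M$ is positive definite. After division by $\eta^j$, the $j$th optimality condition for $\bar u$ says that $\bar u_j=(\tau_j)_+$, where

$$\tau_j:=a_j(\xi)+\sum_{i<j}W_{ji}\bar u_i+\sum_{i>j}\eta^{i-j}W_{ij}\bar u_i .$$

The last sum has modulus at most $\eta m\omega\|\bar u\|_\infty$. Since $|\bar u_i-u_i^0|\le|\tau_i-\tau_i^0|$, implication (6) gives

$$\|\tau-\tau^0\|_\infty\le\eta mK\|\bar u\|_\infty\le\eta mK\big(\|u^0\|_\infty+\|\tau-\tau^0\|_\infty\big).$$

As $\eta mK\le\frac12$, we obtain $\|\tau-\tau^0\|_\infty\le2\eta mK^2(1+\|\xi\|_\infty)\le\delta(1+\|\xi\|_\infty)$. ∎

We apply this to the tent map $\Lambda(t):=2t-2(2t-1)_+$. Its iterate $\Lambda^\ell(t)$ is an affine function of $t$ and of the $\ell$ units $(2\Lambda^{j-1}(t)-1)_+$, $j\in[1:\ell]$. So each iteration costs a single unit. For $\ell\ge1$, the map $\Lambda^\ell$ has three properties:

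- it maps each of the $2^\ell$ dyadic subintervals of $[0,1]$ of length $2^{-\ell}$ affinely onto $[0,1]$;
- it is nonpositive outside $(0,1)$;
- it satisfies $\cos(\pi\Lambda^\ell(t))=\cos(\pi2^\ell t)$.

### 4.3. Instances with many global solutions

**Theorem 4.** *For $n_2\ge4$ and $S\ge2k$, some definite instance has at least*

$$\Big(\Big\lfloor\frac S{2k}\Big\rfloor\,2^{n_2-3}\Big)^{k}$$

*isolated global solutions.*

**Proof.** Let $r:=\lfloor S/2k\rfloor$, $m:=n_2-1$ and $\ell:=m-2\ge1$. Take the program with scalar input $t$ whose first $\ell$ units produce $\Lambda^\ell(t)$, and whose last two units are $(\Lambda^\ell(t)-\frac14)_+$ and $(\Lambda^\ell(t)-\frac12)_+$. Apply Lemma 4 with an error of at most $1/100$ on $[-r,r]$. For $\beta\in[2,3]$, put

$$o_\beta(t):=\bar u_{m-1}(t)-\beta\,\bar u_m(t).$$

On $[-r,0]\cup[1,r]$, both $\tau_{m-1}$ and $\tau_m$ are negative, so $o_\beta=0$ there.

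Each of the $2^\ell$ dyadic intervals contains a subinterval that $\Lambda^\ell$ maps onto $[\frac12,1]$. On this subinterval $\bar u_{m-1}>0$. At the end where $\Lambda^\ell=\frac12$ we have $o_\beta\ge0.24-0.03>0$. At the other end, $o_\beta\le0.76-0.98<0$. So $o_\beta$ has $2^\ell$ distinct zeros in $(0,1)$ at which $\bar u_{m-1}>0$.

On an affine piece of $\bar u$ with $\bar u_{m-1}\not\equiv0$, the function $o_\beta$ vanishes identically for at most one $\beta$. Choose $\beta$ different from these finitely many values. Then our $2^\ell$ zeros are isolated.

By Lemma 3(i), the function

$$\varphi(t):=\min_{u\ge0}\big[\psi(u)+(u_{m-1}-\beta u_m)^2\big]+\min_{w\ge0}\chi(w),\qquad q=q(t),$$

is nonnegative and has the same zeros as $o_\beta$. Define

$$\Phi(\xi):=\sum_{i=1}^k\sum_{j=0}^{r-1}\varphi(\xi_i-j)\ \ge0 .$$

This uses $2rk$ scenarios. Any remaining scenarios get the cost $\|u\|_2^2$.

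Suppose that each $\xi_i$ equals $j_i+t_i$, where $j_i\in\{0,\dots,r-1\}$ and $t_i$ is one of the $2^\ell$ isolated zeros. The terms with $j\ne j_i$ have their arguments in $[-r,0]\cup[1,r]$, so $\Phi(\xi)=0$. The terms with $j=j_i$ show that this zero is isolated. Thus $\Phi$ has at least $(r2^\ell)^k$ isolated zeros in $[0,r]^k$.

Since $q(t)$ is not constant, $\chi(0)=q(t)^\top M^{-1}q(t)$ is strictly convex in $t$. So Lemma 2 applies with $\rho=r$, and it turns these zeros into isolated global solutions. ∎

Isolated global solutions are strict local solutions. For $S\ge2k$ we have $\lfloor S/2k\rfloor\ge S/4k$ and $\binom{S+k}k\le(5S/k)^k$, so Theorems 2 and 4 give (3). Choosing $k=\lfloor n/2\rfloor$ in Theorem 4, and using $kn_2\le n^2/4$ in Theorem 2, we obtain the following.

**Corollary 1.** *Among instances with convex recourse, $n_1+n_2=n$ and $S=n$, the largest number of strict local solutions is $2^{n^2/4\pm O(n)}$. The same holds for isolated global solutions.*

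### 4.4. The cost of exact solution

We first show that (1) can minimize a sum of many ReLU programs, with $n_2$ governed by the size of a single one.

**Lemma 5.** *Let $h=c_0+\sum_{i=1}^rc_io_i$, where the $c_i$ are rational and each $o_i(\xi)$ is the last unit of a rational ReLU program with $m$ units on $\mathbb R^k$. One can compute in polynomial time a definite instance with $n_1=k$, $n_2=m+1$ and $S=2r+k$, and a number $\gamma$, such that*

$$\Big|z^*-\gamma-\min_{[0,1]^k}h\Big|\le\tfrac18 .$$

**Proof.** Represent each term $c_io_i$ by two scenarios, using Lemma 4 and Lemma 3(ii), and add $c_0$ to one of the costs. Choose $\delta$ and $\Gamma$, of polynomial encoding length, so that the sum $\tilde h$ of these $2r$ optimal values satisfies

$$|\tilde h(\xi)-h(\xi)|\le\tfrac1{32}(1+\|\xi\|_\infty)\qquad\text{on }\mathbb R^k.$$

Let $K'$ be a Lipschitz constant of $h$ in the maximum norm, obtained from (6), and put $\Gamma':=4(K'+1)^2$. For each $i\in[1:k]$, add a scenario with cost $\Gamma'(\xi_i-1+u_1)^2+u_2^2+\dots+u_m^2$. Its optimal value is $\Gamma'(\xi_i-1)_+^2$. The hypotheses of Lemma 2 now hold.

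On the unit cube, $\Phi\le h+\frac1{16}$. If $\xi\ge0$ has distance $d$ from the cube in the maximum norm, then

$$\Phi(\xi)\ge\min_{[0,1]^k}h-K'd-\frac{2+d}{32}+\Gamma'd^2\ge\min_{[0,1]^k}h-\frac18 .$$

Apply Lemma 2 with $\rho=1$. ∎

We will store almost $n_2$ Boolean variables in the binary digits of each first-stage variable. Reading one digit may then use up almost all units of a scenario, whereas a clause involves digits of several first-stage variables. A Fourier expansion resolves this: it splits each clause into terms that depend on a single linear form.

**Theorem 5.** *Consider the problem of deciding whether $z^*\le\zeta$, given a definite instance and a rational $\zeta$. Let $\varepsilon\in(0,1)$.*

*(a) Under SETH, for each fixed $n_1\ge1$, it cannot be solved in time $2^{(1-\varepsilon)n_1n_2}L^{O(1)}$.*

*(b) Under SETH, it cannot be solved in time $2^{(1-\varepsilon)n^2/4}L^{O(n)}$.*

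*(c) Under ETH, it cannot be solved in time $2^{o(n^2)}L^{O(n)}$.*

**Proof.** Fix integers $\kappa\ge3$ and $b\ge1$. Take a $\kappa$-CNF formula with $\nu$ variables and $\mu=O(\nu^\kappa)$ clauses, in which no clause repeats a variable. Let $1\le k\le\nu$. In the first three steps we reduce its satisfiability, in polynomial time, to the stated problem with

$$n_1=k,\qquad n_2\le(1+2/b)\,\nu/k+O(\log\nu).\tag{7}$$

*Step 1: encoding.* Each coordinate $\xi_i\in[0,1]$ gets $\ell:=(b+2)\lceil\nu/(kb)\rceil$ binary digits. They are arranged in blocks of $b$ data digits followed by the digits $0,1$. Give each Boolean variable $v$ its own data position, say digit $j$ of $\xi_i$, and put $\theta_v(\xi):=2^j\xi_i-\frac12$.

Suppose that $\xi$ encodes an assignment $\sigma\in\{0,1\}^\nu$, with zeros in unused data positions. The digits $0,1$ keep the fractional part of $2^j\xi_i$ at distance at least $2^{-b-1}$ from $0$ and $1$. Hence

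$$(-1)^{\sigma_v}\cos(\pi\theta_v)=(-1)^{\sigma_v}\sin(\pi2^j\xi_i)\ge2^{-b}.\tag{8}$$

*Step 2: a trigonometric objective.* Let $N:=8\mu4^b+1$. Let $P(c)$ be the probability that heads are in the majority among $N$ independent coins, each showing heads with probability $(1-c)/2$. This is a rational polynomial of degree at most $N$ that maps $[-1,1]$ into $[0,1]$.

For any $\xi$, set each variable $v$ to true independently with probability $P(\cos\pi\theta_v(\xi))$. Let $U(\xi)$ be the expected number of violated clauses. If the formula is unsatisfiable, then $U\ge1$ everywhere. If $\xi$ encodes a satisfying assignment $\sigma$, then (8) and Chebyshev's inequality show that each variable differs from $\sigma_v$ with probability at most $4^b/N$. In that case $U(\xi)\le\frac18$.

Both $P(\cos\pi\theta)$ and $1-P(\cos\pi\theta)$ are trigonometric polynomials of degree at most $N$. Their Fourier coefficients are rational and have modulus at most one. Multiplying out each clause and taking real parts, we obtain in polynomial time

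$$U(\xi)=\sum_{i=1}^{r_0}c_i\cos(\pi\lambda_i(\xi)),\qquad r_0\le\mu(2N+1)^\kappa,\quad|c_i|\le1 .$$

Each $\lambda_i$ is a combination of at most $\kappa$ of the $\theta_v$, with integer coefficients of modulus at most $N$. So $|\lambda_i|\le\kappa N2^\ell$ on the cube.

*Step 3: short programs.* Put $\ell':=\ell+\lceil\log_2(\kappa N)\rceil+1$ and $t_i:=\frac12+2^{-\ell'}\lambda_i$. On the cube we have $t_i\in[0,1]$. Since $2^{\ell'-1}$ is even,

$$\cos(\pi\lambda_i)=\cos(\pi2^{\ell'}t_i)=\cos(\pi\Lambda^{\ell'}(t_i)).$$

Let $G:=64r_0$. Interpolate $\cos\pi\tau$ linearly at the points $j/G$, using rational values accurate to $1/G$ and the exact value at $0$. The result has the form $1+\sum_{j=0}^{G-1}\alpha_j(\tau-j/G)_+$. Its error on $[0,1]$ is at most $(\pi+1)/G\le1/(8r_0)$.

Substitution yields a function $h$ with $|h-U|\le\frac18$ on the cube. It is a constant plus polynomially many multiples of terms $(\Lambda^{\ell'}(t_i)-j/G)_+$. Each such term is the last unit of a program with $\ell'+1$ units. Lemma 5 gives an instance with $n_2=\ell'+2$, which satisfies (7). We have $z^*-\gamma\le\frac38$ if the formula is satisfiable, and $z^*-\gamma\ge\frac34$ otherwise. Take $\zeta:=\gamma+\frac12$.

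*Step 4: the exponents.* For fixed $\kappa$ and $b$ we have $L=\nu^{O(1)}$. Choose $b$, independently of $\kappa$, with $(1-\varepsilon)(1+1/b)^2\le1-\varepsilon/2$.

For (a), keep $k$ fixed, so that $n_1n_2\le(1+2/b)\nu+O(\log\nu)$. For (b), take $k=\lceil\sqrt\nu\,\rceil$. Then $n^2/4\le(1+1/b)^2\nu+o(\nu)$ and $L^{O(n)}=2^{o(\nu)}$. In both cases, the supposed algorithm would solve $\kappa$-SAT in time $2^{(1-\varepsilon/2)\nu+o(\nu)}$ for every $\kappa$, contradicting SETH.

For (c), take $\kappa=3$, $b=1$ and $k=\lceil\sqrt\nu\,\rceil$. Then $n=O(\sqrt\nu)$, and 3-SAT would be solved in time $2^{o(\nu)}$. ∎

Since $n_1n_2\le n^2/4$, Theorem 3 attains the running times in (a) and (b) with $\varepsilon=0$.

## 5. Consequences for scalable bounds

The lower bounds of Bomze et al. (2022) rely on copositivity in order $n+1$ and on subproblems for groups of scenarios. Even perfect solvers for such subproblems do not yield an efficient exact method.

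**Corollary 2.** *Assume SETH, and fix $n_1\ge1$ and $\varepsilon\in(0,1)$. No polynomial-time algorithm computes $z^*$ for all definite instances with this $n_1$, even if it may solve the following problems exactly and at no cost, for rational data of its choice:*

*(i) deterministic StQPs of order at most $(1-\varepsilon)n_1n_2$;*

*(ii) two-stage problems of dimensions $n_1,n_2$ with fewer than $n_1$ scenarios.*

**Proof.** Enumerating supports solves (i) in time $2^{(1-\varepsilon)n_1n_2}L^{O(1)}$. Using all tuples in (5) solves (ii) in time $2^{(n_1-1)n_2}L^{O(1)}$. Replacing the free calls by these procedures would contradict Theorem 5(a). ∎

Testing a matrix for copositivity is an StQP of the same order. So for $n_1\ge2$, $\varepsilon<\frac12$ and large $n_2$, case (i) includes exact copositivity tests of order $n+1$.

Theorem 4 also bears on multistart methods. Add a small linear term $c^\top x$ to its instance. A local solution survives near each isolated global solution. For almost every $c$, the concave function $c\mapsto\min_T(F(x)+c^\top x)$ is differentiable, and then the global solution is unique. Thus $n$ scenarios can produce $2^{n^2/4-O(n)}$ local solutions that are not global, although every recourse problem is strictly convex.

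## 6. Conclusions

Under convex recourse, the exponent $n_1+n_2$ of the deterministic StQP becomes $n_1n_2$ in the two-stage model. For the number of solutions, this is unconditional once $n_2\ge4$ and $S\ge2n_1$, and it is sharp up to an absolute constant factor per first-stage variable. For the time needed to compute the optimal value, it is sharp under SETH.

Two limitations remain. First, our instances have coefficients of polynomial encoding length but exponential magnitude. They concern exact or highly accurate solution, and do not conflict with the good performance of the scalable bounds on random data. Second, for non-convex recourse with $S=n$, Theorems 1 and 4 place the largest number of strict local solutions between $2^{n^2/4-O(n)}$ and $2^{n^2/2+O(n)}$. We leave the constant in this exponent open.

## References

Basu, S., Pollack, R., & Roy, M.-F. (2006). *Algorithms in real algebraic geometry* (2nd ed.). Springer.

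Bomze, I. M., Gabl, M., Maggioni, F., & Pflug, G. Ch. (2022). Two-stage stochastic standard quadratic optimization. *European Journal of Operational Research*, 299, 21–34.

Bomze, I. M., Schachinger, W., & Ullrich, R. (2018). The complexity of simple models – A study of worst and typical hard cases for the standard quadratic optimization problem. *Mathematics of Operations Research*, 43, 651–674.

Del Pia, A. (2026). Two-stage mixed-integer quadratic programming in polynomial time. arXiv:2611.14837.

Dorn, W. S. (1960). Duality in quadratic programming. *Quarterly of Applied Mathematics*, 18, 155–162.

Fearnley, J., Goldberg, P. W., Hollender, A., & Savani, R. (2024). The complexity of computing KKT solutions of quadratic programs. In *Proceedings of STOC 2024*.

Froese, V., Grillo, M., Hertrich, C., & Stargalla, M. (2025). Parameterized hardness of zonotope containment and neural network verification. Preprint.

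Gabl, M. (2023). Sparse conic reformulation of structured QCQPs based on copositive optimization with applications in stochastic optimization. *Journal of Global Optimization*, 87. arXiv:2101.06219.

Gärtner, B., Jaggi, M., & Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3, 168–195.

Goldberg, P. W., & Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 131–148.

Impagliazzo, R., & Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62, 367–375.

Kozlov, M. K., Tarasov, S. P., & Khachiyan, L. G. (1979). Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady*, 20, 1108–1111.

Mairal, J., & Yu, B. (2012). Complexity analysis of the Lasso regularization path. In *Proceedings of ICML 2012*.

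Matoušek, J. (2002). *Lectures on discrete geometry*. Springer.

Scellier, B., & Bengio, Y. (2017). Equilibrium propagation: Bridging the gap between energy-based models and backpropagation. *Frontiers in Computational Neuroscience*, 11, 24.

*Standard quadratic programming is NP-hard with one negative direction* (2026). arXiv:2612.16731.

Telgarsky, M. (2016). Benefits of depth in neural networks. In *Proceedings of COLT 2016*.

Vavasis, S. A. (1990). Quadratic programming is in NP. *Information Processing Letters*, 36, 73–77.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 167–178.

Xie, X., & Seung, H. S. (2003). Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Computation*, 15, 441–454.
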